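# Inverse maximum capacity path problems with several observed routes: logarithmic approximation and matching Unique Games hardness for one source

Claude

*Autonomous unpublished manuscript*

**Abstract** Given a network and $k$ observed routes, we want to change the edge capacities within given bounds, at minimum weighted $l_1$ cost, so that every route becomes a maximum capacity path between its ends. Yang and Zhang solved the case $k=1$. Let $h+1$ be the number of distinct values among the capacities and their limits. We give a deterministic polynomial time algorithm with ratio $O(1+\log\min\{k,h\})$ when the routes start at one node, and also when the network is undirected and they start at a fixed number of nodes. Under the Unique Games Conjecture, a ratio of order $\log h$ is necessary for one source, and so is a ratio of order $\log k$ in directed networks. If the capacities of the routes are also measured, the undirected one-source problem has a 2-approximation. With arbitrary ends in an undirected network, or two sources in a directed one, approximation within $2^{\log^{1-\varepsilon}|E|}$ is NP-hard. Under weighted $l_\infty$ norm the problem is strongly polynomial for arbitrary routes.

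**Keywords** Inverse min-max network problem · Maximum capacity path · Weighted $l_1$ norm · Bound constraints · Approximation algorithms · Hardness of approximation

## 1 Introduction

Inverse optimization estimates the parameters of a system from the decisions it is seen to make. One starts from nominal values and looks for the cheapest correction under which the observed decisions are optimal (Ahuja and Orlin, 2001; Heuberger, 2004). A single decision says little about a large network, so applications normally involve many observations.

For min-sum objectives this causes no essential difficulty. The arc lengths under which several given paths are all shortest form a polyhedron, and the inverse shortest path problem was posed for several paths from the start (Burton and Toint, 1992). For min-max objectives the corresponding set is not convex. Yang and Zhang (1998) solved inverse maximum capacity problems under $l_1$ norm without bounds. Yang and Zhang (2007) added bound constraints and weighted $l_1$ and $l_\infty$ norms, and gave strongly polynomial algorithms for one given spanning tree or one given path. Later papers changed the measure of deviation, see for example (Liu and Yao, 2008; Deaconu and Tayyebi, 2020). We know of no published approximation bounds for several given paths.

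Several paths are nevertheless what the application in (Yang and Zhang, 2007) calls for. There, the true capacities of worn links are to be estimated from the routes taken by large files. The algorithm for one route tries each possible capacity of that route and computes a minimum cut. With $k$ routes there are $k$ unknown capacities, and an edge that is lowered for one route may have to be raised for another.

In this paper we study the problem with $k$ routes. Our main result determines its approximability, up to a constant factor and under the Unique Games Conjecture, when the files are sent from one node. Let $h+1$ be the number of distinct values among the capacities and their lower and upper limits.

- With one source there is a deterministic polynomial time algorithm with ratio $O(1+\log\min\{k,h\})$. In undirected networks the same ratio holds for any fixed number of sources (Theorem 1).
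- Under the Unique Games Conjecture, a ratio $c\log h$ is NP-hard to achieve for one source, where $c>0$ is an absolute constant and $h$ is any large fixed number. In directed networks the same holds for $c\log k$ (Theorem 3).

Three further results show the role of the assumptions. If the capacity of each route is measured too, the undirected one-source problem has ratio 2 (Theorem 2). If the ends are arbitrary, or the network is directed and has two sources, no polylogarithmic ratio is possible unless P = NP (Theorem 4). Under weighted $l_\infty$ norm, every version is strongly polynomial (Theorem 5).

Both halves of the main result concern one question. As a capacity threshold rises, each node must at some point be cut off from the source, and the decision may use only what has happened at lower thresholds. How insensitive to small errors can such a stopping decision be, if it must also be monotone? Lemmas 3 and 4 answer this from the two sides.

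Several ideas come from elsewhere. Linear programs with one layer per threshold were used by Ailon and Charikar (2011) to fit ultrametrics to given distances. Our random thresholds resemble the random radii of Bartal (1996) and the sparse vector technique of Dwork et al. (2009). Cohen et al. (2024) proved a logarithmic lower bound for differentially private threshold monitoring, using shrinking time intervals. Lemma 4 is an analogue with monotonicity in place of privacy. The passage from such a lemma to hardness follows the approach of Manokaran et al. (2008), Ene et al. (2013) and Chekuri and Madan (2017). We give it in full, using juntas as in (Chawla et al., 2006) and a cyclic shift test as in (Svensson, 2013; Guruswami and Lee, 2016). A proof of the Unique Games Conjecture has been announced (OpenAI, 2026), but we keep it as an explicit hypothesis.

Section 2 contains the algorithms under weighted $l_1$ norm, and Section 3 the lower bounds. Section 4 treats weighted $l_\infty$ norm. Section 5 lists what remains open.

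## 2 Approximation algorithms for several routes under weighted $l_1$ norm with bound constraints

We first describe the problem by its level sets. We then round a linear relaxation of this description, and finally adapt the rounding to measured capacities.

### 2.1 The problem and its level sets

Let $G=(V,E)$ be an undirected or directed graph, in which parallel edges are allowed. We are given a capacity vector $w$, bound vectors $b^-,b^+\ge 0$ and cost vectors $c^-,c^+>0$, all rational. We are also given paths $P_1,\dots,P_k$, called *routes*, where $P_i$ runs from $o_i$ to $t_i\neq o_i$.

For a vector $z$ on $E$, the capacity of a path $P$ is $z(P)=\min\{z(e)\mid e\in P\}$. Call $z$ *consistent* if every $P_i$ has maximum capacity among the $o_i$-$t_i$ paths. Call it *feasible* if in addition $w-b^-\le z\le w+b^+$. The problem is to find a feasible $z$ minimizing

$$\sum_{e\in E}\big[c^-(e)\max\{w(e)-z(e),0\}+c^+(e)\max\{z(e)-w(e),0\}\big].$$

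Let $Q=\{q_0<q_1<\dots<q_h\}$ be the set of all numbers $w(e)$, $w(e)-b^-(e)$ and $w(e)+b^+(e)$. We assume $h,k\ge1$. For a *level* $p\in\{1,\dots,h\}$ put

$$\Delta_p=q_p-q_{p-1},\qquad E_p(z)=\{e\mid z(e)\ge q_p\}.$$

**Lemma 1.** *For every feasible vector there is a feasible vector in $Q^E$ of no greater cost. A vector $z\in Q^E$ is consistent if and only if $P_i\subseteq E_p(z)$ whenever $t_i$ is reachable from $o_i$ in $E_p(z)$.*

**Proof:** Applying a non-decreasing function $g$ to all entries of $z$ changes each path capacity $z(P)$ to $g(z(P))$, so it preserves consistency. Take $\xi$ uniform in $[0,1)$. Let $g$ send $a\in[q_{p-1},q_p]$ to $q_p$ if $a>q_{p-1}+\xi\Delta_p$, and to $q_{p-1}$ otherwise. This function is non-decreasing and fixes $Q$, so it also preserves the bounds.

The cost of an edge is linear on each $[q_{p-1},q_p]$, and $g(a)$ has mean $a$. Hence the expected cost is unchanged, which proves the first statement. The second restates consistency level by level. □

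Vectors in $Q^E$ correspond to chains $E_1\supseteq\dots\supseteq E_h$. If $x(e,p)$ is the indicator of $e\notin E_p$, the cost is

$$\sum_{(e,p):\,w(e)\ge q_p}\Delta_p\,c^-(e)\,x(e,p)+\sum_{(e,p):\,w(e)<q_p}\Delta_p\,c^+(e)\,(1-x(e,p)).\tag{1}$$

Let $s_1,\dots,s_\sigma$ be the distinct origins, called *sources*, and write $o_i=s_{j(i)}$. An edge *leaves* a set $R$ if it can be traversed from a node in $R$ to a node outside $R$. We shall build solutions from sets $R_j(p)\subseteq V$ with three properties:

(a) $R_j(1)\supseteq\dots\supseteq R_j(h)\ni s_j$;

(b) for each $p$, any two of the sets $R_j(p)$ are equal or disjoint;

(c) if $t_i\in R_{j(i)}(p)$, then all nodes of $P_i$ lie in $R_{j(i)}(p)$.

Given such sets, let $D_p$ consist of the edges that leave some $R_j(r)$ with $r\le p$. Let $U_p$ be the union of the routes $P_i$ with $t_i\in R_{j(i)}(p)$.

**Lemma 2.** *The sets $E_p^*=(E_p(w)\cup U_p)\setminus D_p$ are the level sets of a consistent vector. Moreover, $P_i\subseteq E_p^*$ if and only if $t_i\in R_{j(i)}(p)$.*

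**Proof:** As $p$ grows, $U_p$ shrinks and $D_p$ grows, so the sets $E_p^*$ form a chain. Let $j=j(i)$. No edge of $E_p^*$ leaves $R_j(p)$. Thus, if $t_i$ is reachable from $s_j$ in $E_p^*$, then $t_i\in R_j(p)$.

Suppose now that $t_i\in R_j(p)$. Then $P_i\subseteq U_p$. By (a) and (c), all nodes of $P_i$ lie in $R_j(r)$ for every $r\le p$. By (b), no edge of $P_i$ is in $D_p$. Hence $P_i\subseteq E_p^*$, and Lemma 1 applies. □

### 2.2 Routes from a fixed number of sources

In this subsection either $G$ is undirected or $\sigma=1$.

A *pattern* $\lambda$ assigns a number $\lambda(j,j')\in\{0,\dots,h\}$ to each unordered pair of distinct sources. It is a guess for the last level at which the two sources are connected. There are $(h+1)^{\sigma(\sigma-1)/2}$ patterns.

For each pattern we minimize (1) over variables $x(e,p),y_j(v,p)\in[0,1]$ subject to

$$x(e,p)\le x(e,p+1),\qquad y_j(v,p)\ge y_j(v,p+1),\qquad y_j(s_j,p)=1;\tag{2}$$

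$$y_j(u,p)-y_j(v,p)\le x(e,p)\quad\text{if $e$ can be traversed from $u$ to $v$};\tag{3}$$

$$y_{j(i)}(t_i,p)\le y_{j(i)}(v,p),\quad y_{j(i)}(t_i,p)\le 1-x(e,p)\quad\text{for all nodes $v$ and edges $e$ of $P_i$};\tag{4}$$

$$x(e,p)=0\ \text{ if } w(e)-b^-(e)\ge q_p,\qquad x(e,p)=1\ \text{ if } w(e)+b^+(e)<q_p;\tag{5}$$

$$y_j(v,p)=y_{j'}(v,p)\ \text{ if } p\le\lambda(j,j'),\qquad y_j(v,p)+y_{j'}(v,p)\le 1\ \text{ if } p>\lambda(j,j').\tag{6}$$

A feasible $z\in Q^E$ gives a solution of the same cost for its own pattern: let $y_j(v,p)$ indicate that $v$ is reachable from $s_j$ in $E_p(z)$. So if all these programs are infeasible, the inverse problem is infeasible. Otherwise let $(x,y)$ be a cheapest solution over all patterns. Its value $\mathrm{LP}$ is at most the cost of any feasible vector.

Put $\kappa=\min\{k,h\}$ and $\beta=1+\lceil\log_2\kappa\rceil$. Let $C$ be a set of at most $\kappa$ levels, with a threshold $\theta_r\in(0,1]$ for each $r\in C$. For $F\in[0,1]^C$ define the stopping level

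$$T(F)=\min\{r\in C\mid F(r)\ge\theta_r\},$$

with $T(F)=\infty$ if there is no such $r$.

**Lemma 3.** *Let the thresholds be independent, with distribution function $\Phi(a)=a^\beta$ on $[0,1]$. Let $\delta\ge0$, and suppose that $F,F'\in[0,1]^C$ satisfy $F'(r)\ge F(r)-\delta$ for all $r\le p$ in $C$. Then*

$$\Pr[\,T(F)\le p\text{ and }T(F)<T(F')\,]\le 3\beta\delta.$$

**Proof:** If the event occurs with $T(F)=r$, then $T(F)\ge r$ and $F(r)-\delta<\theta_r\le F(r)$. These two conditions are independent. Since $\Phi$ is convex, the second has probability at most $\delta\,\Phi'(F(r))$.

For $a\ge 1/2$ we have $\Phi'(a)\le 2\beta\Phi(a)$. For $a\le 1/2$ we have $\Phi'(a)\le\beta2^{1-\beta}\le\beta/\kappa$. The probability is therefore at most

$$\delta\sum_{r\in C}\Pr[T(F)\ge r]\Big(2\beta\,\Phi(F(r))+\frac{\beta}{\kappa}\Big)\le 2\beta\delta\sum_{r\in C}\Pr[T(F)=r]+\beta\delta\le3\beta\delta.\qquad\square$$

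We now round $(x,y)$. The *checkpoint* of $P_i$ is the first level $p$ with $y_{j(i)}(t_i,p)\le 2/3$, if there is one. Let $C$ be the set of checkpoints, so that $|C|\le\kappa$. Define

$$F_j(v,r)=\min\{1,\,3(1-y_j(v,r))\},$$

$$R_j(p)=\{v\mid F_j(v,r)<\theta_r\text{ for all }r\in C\text{ with }r\le p\}.$$

Note that $F_j(v,r)<\theta_r$ implies $y_j(v,r)>2/3$.

These sets satisfy (a)–(c) for every choice of thresholds. Property (a) follows from (2), and (c) follows from (4). For (b), let $r$ be the last checkpoint not exceeding $p$; if there is none, all the sets equal $V$. By (6), $R_j(p)$ and $R_{j'}(p)$ are equal if $r\le\lambda(j,j')$, and disjoint otherwise. Lemma 2 thus gives a consistent vector $w^*$.

*Raised edges.* Suppose $e\in P_i$ and $t_i\in R_{j(i)}(p)$. Then $P_i$ has no checkpoint at or below $p$, so $y_{j(i)}(t_i,p)>2/3$. By (4),

$$e\in U_p\ \Longrightarrow\ 1-x(e,p)>2/3.\tag{7}$$

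*Lowered edges.* Put $F_v(r)=\min_jF_j(v,r)$. Let $S(u,v,p)$ be the event that $T(F_v)\le p$ and $T(F_v)<T(F_u)$. We claim that

$$e\in D_p\text{ and }x(e,p)\le1/3\ \Longrightarrow\ S(u,v,p)\text{ holds for a direction $(u,v)$ of $e$}.\tag{8}$$

Indeed, let $u\in R_j(r)$ and $v\notin R_j(r)$ with $r\le p$. Then $T(F_u)>r$, and some checkpoint $r'\le r$ has $F_j(v,r')\ge\theta_{r'}$. Since $y_j(u,r')>2/3$, constraints (2) and (3) give $y_j(v,r')>1/3$. By (6), every other $j'$ has $y_{j'}(v,r')=y_j(v,r')$ or $y_{j'}(v,r')<2/3$. In both cases $F_{j'}(v,r')\ge\theta_{r'}$. Hence $T(F_v)\le r'$, which proves (8).

By (2) and (3), $F_u(r)\ge F_v(r)-3x(e,p)$ for all $r\le p$. So $S(u,v,p)$ is impossible when $x(e,p)=0$. Together with (5), (7) and (8), this shows that $w^*$ satisfies the bounds for every choice of thresholds.

*The cost.* By (7) and (8), the cost of $w^*$ is at most the sum $\Gamma$ of the following terms over all pairs $(e,p)$:

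- $\frac32\Delta_pc^+(e)(1-x(e,p))$, if $w(e)<q_p$;
- $3\Delta_pc^-(e)x(e,p)$, if $w(e)\ge q_p$ and $x(e,p)>1/3$;
- $\Delta_pc^-(e)$ times the number of directions $(u,v)$ of $e$ for which $S(u,v,p)$ holds, in the remaining case.

Lemma 3 gives $\Pr[S(u,v,p)]\le9\beta x(e,p)$. An edge has at most two directions, so $\mathbb E\,\Gamma\le18\beta\,\mathrm{LP}$.

Finally we remove the randomness. The probability of $S(u,v,p)$ equals

$$\sum_{r\in C,\ r\le p}\Pr[F_u(r)<\theta_r\le F_v(r)]\prod_{r'\in C,\ r'<r}\Pr[\theta_{r'}>\max\{F_u(r'),F_v(r')\}].$$

This can be computed exactly in polynomial time, also after some thresholds have been fixed. Rounding $\theta_r$ up to the set $\{F_v(r)\mid v\in V\}\cup\{1\}$ does not change $\Gamma$. We may therefore fix the thresholds one at a time, each to a positive value in this set, without increasing the conditional expectation of $\Gamma$. We have proved the following.

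**Theorem 1.** *Suppose that the routes have one source, or that $G$ is undirected and they have a fixed number of sources. Under weighted $l_1$ norm with bound constraints, a deterministic polynomial time algorithm either proves infeasibility or finds a feasible vector whose cost is at most $18(1+\lceil\log_2\min\{k,h\}\rceil)$ times the optimum.*

*Remark 1.* Exact solution is NP-hard already for two routes from one source. Take an undirected graph with $M$ edges and terminals $s,t_1,t_2$. Give each edge capacity $W=M+2$, which may be lowered to 0 at unit cost. As routes, add unchangeable edges $st_1$ and $st_2$ of capacities 0 and 1.

In a feasible vector, the original edges of capacity at most 1 separate the three terminals from each other. Conversely, lowering any such edge set to 0 is feasible. If $N$ is the size of a minimum 3-terminal cut, the optimum thus lies in $[(W-1)N,WN]$, which determines $N$. Computing $N$ is NP-hard (Dahlhaus et al., 1994).

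### 2.3 Undirected routes from one source with measured capacities

Suppose now that $G$ is undirected, that $\sigma=1$, and that we also require $z(P_i)=\gamma_i$ for given numbers $\gamma_i$. Add these numbers to $Q$. Lemma 1 remains valid, because the function $g$ in its proof fixes $Q$.

Drop the index $j$, and put $y(v,0)=1$ and $d(v,p)=y(v,p-1)-y(v,p)$. To (2)–(5) we add the constraints that $y(t_i,p)$ equals 1 for $q_p\le\gamma_i$ and 0 otherwise. In the manner of Kleinberg and Tardos (2002), we also add

$$\sum_{r\le p}|d(u,r)-d(v,r)|\le 2x(e,p)\qquad\text{for every edge }e=uv.\tag{9}$$

Integral solutions satisfy (9), since its left side is at most 2 and vanishes when $x(e,p)=0$.

Choose independent uniform thresholds $\theta_1,\dots,\theta_h\in(0,1]$, and let

$$R(p)=\{v\mid d(v,r)<\theta_r\text{ for all }r\le p\}.$$

Then $t_i\in R(p)$ exactly when $q_p\le\gamma_i$. In that case (4) gives $y(v,p)=1$ and $x(e,p)=0$ along $P_i$. So (a)–(c) hold, and Lemma 2 gives a consistent vector with the required route capacities.

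Every $e\in U_p$ has $x(e,p)=0$, so raising costs no more than in the relaxation. An edge $e=uv$ lies in $D_p$ only if, for some $r\le p$, exactly one of $d(u,r)$ and $d(v,r)$ is at least $\theta_r$. By (9), this has probability at most $2x(e,p)$ and is impossible if $x(e,p)=0$. Thus the bounds hold, and the expected cost is at most twice the value of the relaxation. The thresholds can be fixed as before, with $d(v,\cdot)$ in place of $F_v$.

**Theorem 2.** *In an undirected network with one source and prescribed route capacities, the problem under weighted $l_1$ norm with bound constraints has a deterministic polynomial time 2-approximation.*

## 3 Lower bounds for several routes under weighted $l_1$ norm with bound constraints

We first show that no monotone stopping rule is substantially more stable than the one in Lemma 3. We convert this into hardness of a labeling problem, and then realize that problem by routes from one source. The last subsection treats arbitrary ends.

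### 3.1 Monotone stopping rules

Fix an integer $m\ge2$ and put $H=5^{m+1}$. Let $\mathcal X$ be the set of non-decreasing functions $f:\{1,\dots,H\}\to\{0,\dots,m\}$. One may think of $f(t)$ as the number of arrivals up to time $t$. Write $f^-=\max\{f-1,0\}$.

For $a\in\{1,\dots,m\}$, let $\tau_a(f)$ be the first $t$ with $f(t)\ge a$, or $H+1$ if there is none.

*Definition 1.* A *rule* is a map $\rho:\mathcal X\to\{1,\dots,H+1\}$ such that

(R1) $\tau_1(f)\le\rho(f)\le\tau_m(f)$ for all $f$;

(R2) $\rho(f)\ge\min\{\rho(g),t+1\}$ whenever $1\le t\le H$ and $f\le g$ on $\{1,\dots,t\}$.

In words, if the rule stops on $f$ by time $t$, and $g$ dominates $f$ up to that time, then it stops on $g$ no later. Taking $t=H$ shows that $f\le g$ implies $\rho(g)\le\rho(f)$. Each $\tau_a$ is a rule, and

$$\tau_a(f^-)=\tau_{a+1}(f)\qquad(a<m).\tag{10}$$

**Lemma 4.** *There is a distribution $\mu$ on $\mathcal X$, with rational probabilities, such that every rule $\rho$ satisfies*

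$$\Pr_{f\sim\mu}[\rho(f)<\rho(f^-)]\ge 1/2.$$

**Proof:** Let $Z_0,\dots,Z_{m-1}$ be independent exponential variables, where $Z_j$ has mean $M_j=5^{m-j}$. Put $Z_m=1$, $X_0=0$ and $X_{j+1}=X_j+Z_j$. Define

$$f(t)=|\{j\in\{1,\dots,m\}\mid X_j\le t\}|.$$

Since $\mathbb E X_m<H/4$, we have $\Pr[X_m>H]<1/4$.

Fix a rule $\rho$. For $0\le j<m$ put $f_j=\min\{f,j\}$ and $r_j=\rho(f_j)$. Thus $r_j$ is the time at which the rule would stop if nothing came after the $j$-th arrival. It depends only on $Z_0,\dots,Z_{j-1}$. Consider the events

$$A_j=\{r_j\le H,\ X_j\le r_j<X_{j+1}\},\qquad B_j=\{r_j\le H,\ X_{j+1}\le r_j<X_{j+2}\}.$$

First, *the events $A_j$ are disjoint.* On $A_j$ the functions $f$ and $f_j$ agree up to time $r_j$. Applying (R2) in both directions gives $\rho(f)=r_j$. Hence $f(\rho(f))=j$, which determines $j$.

Second, $\Pr[B_j]\le\Pr[A_j]/4$. Condition on $Z_0,\dots,Z_{j-1}$ and put $D=r_j-X_j$. If $D<0$ or $r_j>H$, both events are impossible. Otherwise $A_j$ has probability $e^{-D/M_j}$, while $B_j$ has probability

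$$\Pr[D-Z_{j+1}<Z_j\le D]\le e^{-D/M_j}\big(\mathbb E\,e^{Z_{j+1}/M_j}-1\big).$$

The last expectation is $5/4$ for $j<m-1$, and it is $e^{1/5}<5/4$ for $j=m-1$.

Third, *if $X_m\le H$ and $\rho(f)=\rho(f^-)$, then some $B_j$ occurs.* Let $t$ be the common value. By (R1), $t\le H$ and $f(t)\ge1$. Put $j=f(t)-1$. Up to time $t$ we have $f^-\le f_j$, so $r_j\le t$ by (R2). Since $f_j\le f$, we also have $r_j\ge t$. Hence $r_j=t$, and $X_{j+1}\le t$. If $j+1<m$, then $f(t)=j+1$ gives $t<X_{j+2}$. If $j+1=m$, then (R1) gives $t=\lceil X_m\rceil<X_{m+1}$. So $B_j$ occurs.

It follows that

$$\Pr[\rho(f)=\rho(f^-)]<\frac14+\frac14\sum_j\Pr[A_j]\le\frac12.$$

In all other cases $\rho(f)<\rho(f^-)$, because $f^-\le f$. The bound is strict and there are finitely many rules, so a sufficiently close rational distribution will serve as $\mu$. □

### 3.2 A labeling problem

An instance of the *labeling problem* has a node set $N$. Each node $v$ must receive an integer label $\tau(v)$ in a given interval $[\alpha(v),\omega(v)]\subseteq[1,H+1]$ with integer ends. There are *hard constraints*

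$$\tau(v)\ge\min\{\tau(u),t\},\qquad t\in\{1,\dots,H+1\},$$

all of which must hold. There are also weighted *soft arcs*. A soft arc $(u,v)$ is violated if $\tau(v)<\tau(u)$, and the cost of a labeling is the total weight of the violated soft arcs.

A *unique game* is a bipartite multigraph with sides $V_1,V_2$ and a permutation $\varphi_e$ of $\{1,\dots,L\}$ on each edge. An assignment $\ell:V_1\cup V_2\to\{1,\dots,L\}$ satisfies $e=uv$, where $u\in V_1$, if $\varphi_e(\ell(v))=\ell(u)$. The value of the game is the largest fraction of edges that an assignment satisfies. We use the following hypothesis and theorem.

*Unique Games Conjecture* (Khot, 2002). For every $\varepsilon\in(0,1/2)$ there is an $L$ for which it is NP-hard to distinguish games of value at least $1-\varepsilon$ from games of value at most $\varepsilon$.

*Junta theorem* (Friedgut, 1998). For all $I,\delta>0$ there is a $J$ with the following property. Let $g:\{0,1\}^n\to\{0,1\}$, and suppose that the sum over $i$ of the probability that flipping bit $i$ of a uniform input changes $g$ is at most $I$. Then $g$ agrees with a function of at most $J$ bits on all but a fraction $\delta$ of the inputs.

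**Lemma 5.** *Assume the Unique Games Conjecture, and fix a power of two $m\ge64$. It is NP-hard to distinguish labeling instances with optimum at most $3/m$ from those with optimum greater than $1/16$.*

**Proof:** Take a unique game, with $\varepsilon\le1/(2m)$ to be chosen below, and write $[m]=\{1,\dots,m\}$. The nodes are the triples $(v,a,f)$ with $v\in V_2$, $a\in[m]^L$ and $f\in\mathcal X$. The intervals and hard constraints are those in (R1) and (R2). They say exactly that

$$\rho_v(a):=\tau(v,a,\cdot)$$

is a rule for every pair $(v,a)$.

To define the soft arcs, choose an edge $e=uv$ uniformly, and then a uniform edge $e'=uv'$ at the same node $u\in V_1$. Given $u$, the two edges are independent and identically distributed. Choose $a\in[m]^L$ uniformly. Let $a^+$ be obtained by adding 1 cyclically to every coordinate, and let $a^{(i)}$ be obtained by resampling coordinate $i$. Write $(a\circ\varphi)_i=a_{\varphi(i)}$. There are two kinds of soft arcs.

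- *Shift arcs.* Draw $f$ from $\mu$, and form the arc from $(v,\,a\circ\varphi_e,\,f^-)$ to $(v',\,a^+\circ\varphi_{e'},\,f)$. The weight of an arc is its probability.
- *Smoothing arcs.* For each $i\le L$, draw $f$ uniformly from $\mathcal X$, and form the arc from $(v,a,f)$ to $(v,a^{(i)},f)$. The weight of an arc is $1/m$ times its probability.

Loops and arcs of weight zero are discarded. For fixed $m$ and $L$ the construction takes polynomial time.

*Games of value at least $1-\varepsilon$.* Let $\ell$ be an optimal assignment, and put $\tau(v,a,f)=\tau_{a_{\ell(v)}}(f)$. By (10), a shift arc is not violated if both $e$ and $e'$ are satisfied and $a_{\ell(u)}<m$. A smoothing arc can be violated only if $i=\ell(v)$. The cost is therefore at most $2\varepsilon+1/m+1/m\le3/m$.

*Games of value at most $\varepsilon$.* Suppose that some labeling costs at most $1/16$. Put

$$I_v=\sum_{i=1}^L\Pr[\rho_v(a)\ne\rho_v(a^{(i)})].$$

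The pair $(a,a^{(i)})$ is exchangeable, and two different rules differ on some $f$. Hence the violated smoothing arcs weigh at least $\mathbb E I_v/(2m|\mathcal X|)$. In particular $\mathbb EI_v\le m|\mathcal X|$. Call $v$ *good* if $I_v\le100m|\mathcal X|$. Then $v$ is good with probability at least $0.99$.

Encode each coordinate of $a$ by $\log_2m$ bits. Resampling a coordinate produces any given single bit flip in it with probability $1/m$. So the probabilities that single bit flips change $\rho_v$ sum to at most $mI_v$.

For a good $v$, apply the junta theorem to the indicator of each possible value of $\rho_v$, with $\delta$ equal to $0.01$ divided by the number of rules. This gives a rule-valued function $\tilde\rho_v$ that differs from $\rho_v$ on at most a fraction $0.01$ of the inputs. It depends only on a set $J_v$ of at most $J$ coordinates, where $J$ depends on $m$ alone. For the other $v$, let $\tilde\rho_v$ be a constant rule and $J_v=\emptyset$.

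The sets $\varphi_e(J_v)$ and $\varphi_{e'}(J_{v'})$ meet with probability at most $\varepsilon J^2$. To see this, assign to each $v\in V_2$ a random element of $J_v$. Assign to each $u\in V_1$ a random element of $\varphi_{e'}(J_{v'})$, for a random edge $e'=uv'$ at $u$. Use arbitrary values where a set is empty. The expected fraction of satisfied edges is at least $J^{-2}$ times the probability that the sets meet, and it is at most $\varepsilon$. We choose $\varepsilon$ so that $\varepsilon J^2\le0.01$.

Let $a'\in[m]^L$ be uniform and independent of everything else, and put

$$\rho=\tilde\rho_v(a\circ\varphi_e),\qquad \rho'=\tilde\rho_{v'}(a'\circ\varphi_{e'}).$$

When the two sets are disjoint, replacing $a'$ by $a^+$ does not change the joint distribution of $\rho$ and $\rho'$. Passing from $\tilde\rho_v$ and $\tilde\rho_{v'}$ back to $\rho_v$ and $\rho_{v'}$ changes each of the two rules with probability at most $0.02$. Thus the violated shift arcs weigh at least

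$$\Pr[\rho'(f)<\rho(f^-)]-0.05,\qquad f\sim\mu.\tag{11}$$

Condition on $u$ and $f$. Then $\rho$ and $\rho'$ are independent and identically distributed. Let $\psi$ be the conditional probability that $\rho(f)<\rho(f^-)$. With probability $\psi^2$ both rules have this property. By symmetry, with probability at least $\psi^2/2$ both have it and $\rho'(f)\le\rho(f)$. In that case $\rho'(f)<\rho(f^-)$.

Since $f$ is independent of $\rho$, Lemma 4 gives $\mathbb E\psi\ge1/2$. Hence $\mathbb E\psi^2/2\ge1/8$. So (11) is at least $0.075>1/16$, a contradiction. □

### 3.3 Routes from one source

We now turn a labeling instance into a network. Call an edge *fixed* if $b^-=b^+=0$. Cost coefficients that are not specified equal 1. Put $W=2(H+1)$.

*The directed network.* Its nodes are those of $N$, a source $s$, and terminals $t_1,\dots,t_{H+1}$. Its arcs are:

- a fixed arc $(s,t_i)$ of capacity $i$ for each $i$, which forms the route $P_i$;
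- for each $v\in N$, a fixed arc $(s,v)$ of capacity $\alpha(v)$ and a fixed arc $(v,t_{\omega(v)})$ of capacity $W$;
- for each hard constraint $\tau(v)\ge\min\{\tau(u),t\}$, a fixed arc $(u,v)$ of capacity $t$;
- each soft arc, with $w=b^-=W$, $b^+=0$, and $c^-$ equal to its weight divided by $W$.

*The undirected network.* For nodes $a,b$, the *comparison* $a\preceq b$ is a new route $s,b,a$ made of two new edges with $w=b^-=0$, $b^+=W$ and $c^+=\eta$.

Start from the directed network, and make the arcs out of $s$ undirected. Replace every other arc $(u,v)$ by an edge $u'v'$ with the same data, where $u'$ and $v'$ are new nodes, and add the comparisons $u\preceq u'$ and $v'\preceq v$. Choose $\eta$ so that raising all comparison edges to $W$ costs $1/m$ in total.

**Lemma 6.** *In either network, a feasible vector of cost $A$ gives a labeling of cost at most $2A$. Conversely, a labeling of cost $A$ gives a feasible vector of cost at most $A+1/m$.*

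**Proof:** Let $z$ be feasible. Let $\pi(v)$ be the maximum capacity of an $s$-$v$ path under $z$, with $\pi(s)=\infty$. In the directed network, every arc $e=(u,v)$ satisfies

$$\pi(v)\ge\min\{\pi(u),z(e)\}.\tag{12}$$

In the undirected network, a comparison $a\preceq b$ forces $\pi(a)\le\pi(b)$, because a maximum capacity path to $a$ passes through $b$. Hence

$$\pi(v)\ge\pi(v')\ge\min\{\pi(u'),z(u'v')\}\ge\min\{\pi(u),z(u'v')\},$$

and (12) holds there as well.

Since $P_i$ is a maximum capacity path, $\pi(t_i)=i$. By (12), the numbers $\pi(v)$ for $v\in N$ satisfy the intervals and the hard constraints, and so do the labels $\lfloor\pi(v)\rfloor$. If these labels violate a soft arc $e=(u,v)$, then $\pi(v)<\pi(u)$, and (12) gives $z(e)\le\pi(v)\le W/2$. Thus $z$ pays at least half the weight of that arc.

Conversely, take a labeling $\tau$, and put $\tau(s)=\infty$ and $\tau(t_i)=i$. Obtain $z$ by lowering the violated soft arcs to 0, at cost $A$. Then (12) holds with $\tau$ in place of $\pi$ on every arc of the directed network. By induction along a path, every $s$-$v$ path has capacity at most $\tau(v)$. So each $P_i$ has maximum capacity.

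In the undirected network, put also

$$\tau(u')=\tau(u),\qquad \tau(v')=\min\{\tau(u),z(u'v')\}.$$

Every comparison $a\preceq b$ now has $\tau(a)\le\tau(b)$. Raise both of its edges to $\tau(a)$; this costs at most $1/m$ in total. Inequality (12) for $\tau$ then holds on every edge in both directions. So again every $s$-$v$ path has capacity at most $\tau(v)$, and each route attains this bound at its end. □

In both networks $Q\subseteq\{0,1,\dots,H+1,W\}$, so $h\le H+2$. The directed network has $H+1$ routes. By Lemmas 5 and 6, it is hard to distinguish an optimum of at most $4/m$ from one greater than $1/32$, which is a gap of $m/128$.

Given a large $K$, take for $m$ the largest power of two with $5^{m+1}+2\le K$. Then $m=\Omega(\log K)$, and we obtain the lower bound matching Theorem 1.

**Theorem 3.** *Assume the Unique Games Conjecture. There is a constant $c>0$ such that, for every sufficiently large fixed $K$, the one-source problem under weighted $l_1$ norm with bound constraints is NP-hard to approximate within $c\log K$*

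*(i) on directed networks with $k\le K$ and $h\le K$;*

*(ii) on undirected networks with $h\le K$.*

*Remark 2.* In (i) every route is a single fixed arc, so its capacity is known. Measuring the routes therefore does not remove the logarithmic factor in directed networks. In undirected networks it does, by Theorem 2. The comparisons show where the difference lies: a route of unknown capacity imposes a one-sided constraint, which makes an undirected network behave like a directed one.

*Remark 3.* Parallel edges are not essential in any of our constructions. Subdivide each edge, let one half keep its data, and make the other half fixed with capacity $q_h$.

### 3.4 Routes between arbitrary pairs of nodes

Consider a monotone circuit without constants, in which each AND or OR gate has two distinct inputs. For every $\varepsilon>0$, it is NP-hard to approximate the least number of true variables in a satisfying assignment within $2^{\log^{1-\varepsilon}n}$, where $n$ is the size of the circuit (Dinur and Safra, 2004; see also Alekhnovich et al., 2001). We reduce this problem to ours, with $Q=\{0,1\}$.

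*The undirected network.* Take a node $s$, and one node for each variable and each gate. Join each variable to $s$ by an edge with $w=b^-=c^-=1$ and $b^+=0$. Join the output to $s$ by a fixed edge of capacity 0, and make this edge a route.

A *spare route* consists of new edges with $w=b^-=0$ and $b^+=1$. Their costs are chosen so that raising all spare routes costs 1 in total. For a gate $g$ with inputs $a,b$, add

- the spare routes $s,g,a$ and $s,g,b$, if $g$ is an AND gate;
- the spare route $a,g,b$, if $g$ is an OR gate.

Let $z\in\{0,1\}^E$ be feasible, and make a variable true when its edge has been lowered. We claim that every false node is reachable from $s$ in $E_1(z)$. This is clear for variables. For a false gate $g$, induction shows that the ends of one of its routes are connected in $E_1(z)$. By Lemma 1 that route lies in $E_1(z)$, so $g$ is reachable. The output is not reachable, because its route has capacity 0. So the output is true, and the number of true variables is at most the cost of $z$.

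Conversely, take a satisfying assignment. Lower the edges of the true variables, and raise each spare route whose ends both lie in the set $Z$ consisting of $s$ and the false nodes. The middle node of such a route also lies in $Z$. Thus all true nodes are isolated at level 1, and the vector is consistent by Lemma 1. Its cost exceeds the number of true variables by at most 1.

*The directed network with two sources.* Direct the variable edges, the output route and the AND routes away from $s$. Add a second source $s'$. For an OR gate $g$ with inputs $a,b$, replace its route by new nodes $u_1,\dots,u_5$, the fixed arcs $(s',u_1)$, $(s,u_4)$ and $(u_5,g)$ of capacity 1, and the three spare routes

$$s,u_1,u_2,a;\qquad s,u_2,u_3,b;\qquad s',u_4,u_5,u_3.$$

In a feasible 0-1 vector, if $a$ and $b$ are reachable from $s$ at level 1, the first two routes are raised. Then $u_3$ is reachable from $s'$, so the third route is raised, and $g$ is reachable from $s$. The induction above therefore goes through.

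Given a satisfying assignment, treat the variables and the AND routes as before. Raise the first route if $a$ is false, the second if $b$ is false, and the third if both are false. At level 1, no true node is then reachable from $s$. Since no arc enters $s$, the node $u_3$ is reachable from $s'$ only if both $a$ and $b$ are false. So the vector is consistent.

A satisfying assignment has at least one true variable, so both reductions preserve the optimum within a factor 2. The networks have size $O(n)$.

**Theorem 4.** *For every $\varepsilon>0$, the problem under weighted $l_1$ norm with bound constraints is NP-hard to approximate within $2^{\log^{1-\varepsilon}|E|}$ on undirected networks with arbitrary route ends, and on directed networks with two sources. Both statements hold with $h=1$.*

## 4 Several routes under weighted $l_\infty$ norm with bound constraints

In this section the graph may be directed or undirected, and the routes are arbitrary. The sum over edges in the objective is replaced by a maximum. A vector then satisfies the bounds and costs at most $B\ge0$ exactly when $\underline z_B\le z\le\overline z_B$, where

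$$\underline z_B(e)=\max\{w(e)-b^-(e),\ w(e)-B/c^-(e)\},$$

$$\overline z_B(e)=\min\{w(e)+b^+(e),\ w(e)+B/c^+(e)\}.$$

**Lemma 7.** *For every vector $\underline z$ there is a least consistent vector $z\ge\underline z$. It can be found in strongly polynomial time, using only comparisons among the entries of $\underline z$.*

**Proof:** Start with $z=\underline z$. Suppose that the capacity of some $P_i$ is below the maximum capacity $\pi_i$ of an $o_i$-$t_i$ path. Raise to $\pi_i$ all edges of $P_i$ that are below it, and repeat.

Any consistent $z'\ge z$ has $z'(P_i)\ge\pi_i$, so it still dominates $z$ after this step. Every value used is an entry of $\underline z$, so there are at most $|E|^2$ steps. The final vector is consistent. □

Thus a budget $B$ suffices if and only if the least consistent vector above $\underline z_B$ is at most $\overline z_B$. The outcome of this test depends only on the order of the $4|E|$ linear functions of $B$ that define $\underline z_B$ and $\overline z_B$.

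The feasible vectors form a compact set. If it is nonempty, there is a least sufficient budget, and it must be 0 or a point where two of these linear functions cross. There are $O(|E|^2)$ such points to test.

**Theorem 5.** *For arbitrary routes in a directed or undirected network, the inverse maximum capacity path problem under weighted $l_\infty$ norm with bound constraints is solvable in strongly polynomial time.*

*Remark 4.* An optimal solution under weighted $l_\infty$ norm is an $|E|$-approximation under weighted $l_1$ norm, for arbitrary routes.

## 5 Concluding remarks

For one observed path, the $l_1$ and $l_\infty$ problems are both strongly polynomial. For several paths they behave very differently, and under $l_1$ norm the design of the observations matters. Routes from one source, or from a fixed number of sources in an undirected network, permit a logarithmic ratio. Routes between arbitrary pairs do not, unless P = NP.

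Three gaps remain. The constants in Theorems 1 and 3 do not match. In undirected networks our lower bound is in terms of $h$ only, because the construction uses many routes, so the best dependence on $k$ is not determined there. For arbitrary ends, the best ratio lies somewhere between the bound of Theorem 4 and $|E|$.
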